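# A Short Proof of Dynamic Subgroup Identification Consistency in Covariate-adjusted Response-adaptive Randomization Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When several patient subgroups benefit equally from a treatment, a clinical trial should report all of them. Li, Wang and Wei (2024) introduced a covariate-adjusted response-adaptive randomization (CARA) design that finds tied best subgroups by resampling and merges them. Their main theorem states that the reported set is correct with probability tending to one. Its proof relies on root-$N$ rates for adaptively collected data and for their bootstrap resamples. We give a short, self-contained proof with two features: (i) Ties are treated only in the completely randomized first stage. Afterwards they form a single block, and it is enough to keep inferior subgroups out. (ii) The first stage supplies enough observations for that task, so the adaptive allocation need not be analyzed. The only concentration tool is Chebyshev's inequality. The theorem thereby extends to arbitrary later allocation probabilities and any number of bootstrap replicates. An example shows that growth of the first stage, which the original proof also uses, cannot be omitted.

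## 1 Introduction

Trials in precision medicine often ask which patients gain most from a treatment, and the answer may consist of several subgroups with equal effects. Li, Wang and Wei [4] address this with a multi-stage design. After each stage, it estimates the set of best subgroups by a bootstrap vote, merges that set, and revises the treatment allocation. Their Theorem 1, on which their results about allocation and inference rest, says that the estimated set is consistent. The apparent difficulty is that ties must be detected by resampling data that adaptive allocation has made dependent.

This paper shows that the difficulty can be avoided. There are two contributions:

1. Regarding the proof, we observe that the design never has to detect a tie from dependent data. If Stage 1 succeeds, the best subgroups are one block from then on. A later vote is never empty, so it is correct as soon as it excludes the inferior blocks. This needs only the accuracy that the Stage 1 sample already guarantees. The complete proof consists of one variance calculation and two inequalities (Appendices B and C).
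2. Regarding the statement, we obtain consistency at all stages simultaneously, even if later stages stop assigning one of the arms (Theorem 1). The proof covers near ties, data-driven hyperparameters, the estimated variance in the threshold, and the vote over replicates.

The closest work is the proof in [4, Appendices B, D and E], which is the only earlier proof we know. It has three layers. The first imports root-$N$ estimation rates from Wei, Ma and Wang [6], who use martingale methods and assignment probabilities bounded away from zero and one. The second asserts the same rate for the bootstrap. The third, repeated at every stage, locates the bootstrap leader, excludes inferior subgroups, and includes tied ones. Our proof does not locate the leader. After Stage 1 it needs no inclusion step, no lower bound on the threshold, no root-$N$ rate, and no bound on assignment probabilities.

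The argument also connects with the literature on inference under ties. Near ties are studied by Xie, Singh and Zhang [8]. Estimating a tie set by a window that shrinks more slowly than the estimation error is the method of Claggett, Xie and Tian [1] and of Wei, Zhou, Zheng and Wang [7]. Our Stage 1 inequalities are a compact form of that idea.

In the literature on adaptive experiments, conditioning one stage at a time is standard; see Zhang, Janson and Murphy [9]. So is measuring an arm's accuracy by its own sample size; see Melfi and Page [5]. We also use the mean and variance of a bootstrap sum [2], the familiar factor-two bound for a majority vote (as in [3]), and a routine coupling up to the first error. None of these tools is new. Our contribution is the reduction to Stage 1, which makes them sufficient.

## 2 Formulation of CARA

The experiment has a fixed number $T$ of stages. Stage $t$ enrolls $n_t\ge1$ participants. Let $N_t=n_1+\dots+n_t$ and $N=N_T$. Participant $i$ of Stage $t$ has covariate $X_{it}$, potential outcomes $Y_{it}(0),Y_{it}(1)$, assignment $D_{it}\in\{0,1\}$, and observed outcome $Y_{it}=Y_{it}(D_{it})$.

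The covariate space is partitioned into a fixed number of subgroups $\mathcal S_1,\dots,\mathcal S_m$, with probabilities $p_1,\dots,p_m$. For a nonempty $G\subseteq\{1,\dots,m\}$, let $\mathcal S_G=\bigcup_{j\in G}\mathcal S_j$. Let $\mu_G(d)$ and $\sigma_G^2(d)$ be the mean and variance of $Y_{it}(d)$ given $X_{it}\in\mathcal S_G$, and put
$$\tau_G=\mu_G(1)-\mu_G(0).$$
We write $j$ for $\{j\}$. Thus $\tau_G$ is a weighted average of the $\tau_j$, $j\in G$.

Limits are taken as $N\to\infty$. The stage sizes and the population law may depend on $N$. For a possibly random $W\ge0$, the notation $U=O_p(W)$ means $\lim_{M\to\infty}\limsup_N\mathbb P(|U|>MW)=0$.

## 3 Objective of best subgroups identification

Label the subgroups so that $\tau_1=\max_j\tau_j$. The target in [4] is the tie set
$$\mathcal T=\{j:\tau_1-\tau_j=o(N^{-1/2})\}.$$
Define its spread and its gap by
$$\rho=\max_{j\in\mathcal T}(\tau_1-\tau_j),\qquad \Delta=\min_{j\notin\mathcal T}(\tau_1-\tau_j),$$
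with $\min\emptyset=\infty$. For a fixed population law, $\rho=0$ and $\Delta>0$ does not depend on $N$.

## 4 The design: Dynamic subgroup identification with CARA

We now describe the design of [4, Algorithms 1 and 2]. Stage $t$ works with a partition $\mathcal P_t$ of $\{1,\dots,m\}$, whose members we call *blocks*. The blocks of $\mathcal P_1$ are singletons.

**Treatment allocation.** Stage 1 assigns treatments by independent fair coins. At later stages, [4] solves an optimization problem for target probabilities in $[c_2,1-c_2]$, where $c_2\in(0,1/2)$, and then calibrates them. We allow any rule under which the Stage $t$ assignments are a function of the past, the block memberships of the Stage $t$ participants, and independent randomization.

**Estimation.** The *cell* $(G,d)$ at Stage $t$ consists of the participants of Stages $1,\dots,t$ who lie in $\mathcal S_G$ and received arm $d$. Denote its size, sample mean and sample variance by $N_{tG}(d)$, $\bar Y_{tG}(d)$ and $s^2_{tG}(d)$, the last with divisor $N_{tG}(d)$. With $N_{tG}=N_{tG}(0)+N_{tG}(1)$, put
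$$\hat\tau_{tG}=\bar Y_{tG}(1)-\bar Y_{tG}(0),\qquad v_{tG}=\frac{s^2_{tG}(1)}{eN_{tG}}+\frac{s^2_{tG}(0)}{(1-e)N_{tG}}.$$
In the notation of [4, Eq (8)], $v_{tG}=\hat{\mathbb V}_{tG}(e)/N_t$. Here $e$ may be a target probability or the realized treated fraction. In either case, when both cells are nonempty,
$$\frac{s^2_{tG}(1)}{N_t}\le v_{tG}\le\frac1{c_2}\sum_{d=0}^1\frac{s^2_{tG}(d)}{N_{tG}(d)}.\tag{1}$$
Estimates left undefined by an empty cell are set to zero.

**Hyperparameters.** Fix $\delta\in(0,1/2)$; the choice in [4] is $1/4$. The window width is
$$h_t=c_L^t\,v_{t,(1)}^{\delta},$$
where $(1)$ denotes the top-ranked block. The proof works for any choice of this block. The hyperparameter $c_L^t$ is selected from a fixed interval $[\underline c,\overline c]\subset(0,\infty)$, and it may depend on the data and the resamples in any way. These bounds are implicit in [4, Appendix E], where the width is treated as a positive constant times $N_t^{-\delta}$.

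---

**Algorithm 1** Identification and merging in Stage $t$

1. Generate $B\ge1$ replicates $(\hat\tau^\circ_{tG})_{G\in\mathcal P_t}$ as follows.
   - If $t=1$, draw $\hat\tau^\circ_{1j}\sim\mathcal N(\hat\tau_{1j},v_{1j})$ independently.
   - If $t>1$, draw $n_s$ records with replacement from Stage $s$, for each $s\le t$, and recompute the differences of means.
2. Each replicate votes for the union of the blocks $G$ satisfying
$$\hat\tau^\circ_{tG}\ge\max_{H\in\mathcal P_t}\hat\tau^\circ_{tH}-h_t.\tag{2}$$
3. Output a most frequent vote $\hat{\mathcal T}_t$. Let $\mathcal P_{t+1}$ consist of the block $\hat{\mathcal T}_t$ and the remaining singletons.

---

The window in [4, Eq (3)] also has an upper endpoint, governed by $c_R^t\ge0$. It is inactive because no coordinate exceeds the maximum.

## 5 Theoretical investigation

The constants $C<\infty$ and $\eta>0$ below do not depend on $N$.

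**Assumption 1 (Regularity conditions).** The triples $(X_{it},Y_{it}(0),Y_{it}(1))$ are i.i.d., with $\mathbb E[Y_{it}(d)^4]\le C$ and $\sigma_j^2(d)\ge\eta$ for all $j$ and $d$.

**Assumption 2 (Positivity).** $p_j\ge\eta$ for all $j$.

**Assumption 3 (Asymptotic regime).** $n_1\to\infty$ and $n_1^\delta\Delta\to\infty$.

Assumptions 1 and 2 are those of [4]. For a fixed law, Assumption 3 says only that $n_1\to\infty$. The statement in [4] displays just $N\to\infty$, but its proof uses $N_t\to\infty$ and $N_t^\delta\Delta\to\infty$ for every $t$. Assumption 3 is the case $t=1$ of this requirement. Section 6 shows that the theorem is false if $n_1$ is replaced by $N$.

**Theorem 1 (Identification consistency).** *Under Assumptions 1–3, for any allocation rule allowed in Section 4 and any $B=B_N\ge1$,*
$$\mathbb P\big(\hat{\mathcal T}_t=\mathcal T\text{ for all }t=1,\dots,T\big)\to1.$$
*In particular, for every $j$ and every $\varepsilon>0$,*
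$$\mathbb P\big(|\mathbb 1(j\in\hat{\mathcal T}_T)-\mathbb 1(j\in\mathcal T)|>\varepsilon\big)\to0.$$

The second display is the conclusion of [4, Theorem 1]. No relation among the stage sizes is required, so Stage 1 may be a vanishing fraction of the trial.

One could instead use merging only for allocation, and always vote among the $m$ original subgroups. Early mistakes are then reversible, and the same argument needs no condition on $n_1$.

**Proposition 1 (Voting among the original subgroups).** *Consider this variant, with the calibrated assignment probabilities of [4, Eq (2)] truncated to $[0,1]$. Under Assumptions 1 and 2, if $N\to\infty$ and $N^\delta\Delta\to\infty$, then $\mathbb P(\hat{\mathcal T}_T=\mathcal T)\to1$.*

Proposition 1 is not used in the proof of Theorem 1.

## 6 A synthetic example

We show that both parts of Assumption 3 must refer to Stage 1. Take $m=T=2$, $p_1=p_2=1/2$, and outcomes that are normal with unit variance in each subgroup and arm. If Stage 1 merges the two subgroups, only one block remains and the final output is $\{1,2\}$.

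First, let $\tau_1-\tau_2=1$, so that $\mathcal T=\{1\}$. Fix $n_1\ge8$ and $B$, and let $n_2\to\infty$. With positive probability, all four Stage 1 cells contain at least two participants, and then $v_{11},v_{12}>0$ almost surely. Given such data, the replicates have a positive joint density on $\mathbb R^{2B}$. Hence, with positive probability, all of them satisfy
$$|\hat\tau^\circ_{11}-\hat\tau^\circ_{12}|\le\underline c\,\min(v_{11},v_{12})^\delta\le h_1.$$
This event forces a wrong final output, and its probability does not depend on $N$.

Second, let $n_1=\lceil\sqrt N\rceil$ and $\tau_1-\tau_2=N^{-3\delta/4}$. Then $\mathcal T=\{1\}$, $n_1\to\infty$ and $N^\delta\Delta\to\infty$. The proof of Theorem 1 uses the definition of the tie set only through $\rho=o(n_1^{-\delta})$. Since $\tau_1-\tau_2=o(n_1^{-\delta})$, that proof applies with $\{1,2\}$ in place of $\mathcal T$. The output is therefore wrong with probability tending to one.

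## 7 Discussion

The consistency of this design comes from its first stage and its merging step. Optimizing the later allocation may improve accuracy, but consistency does not depend on it.

Our result has two limitations. First, as in [4], the numbers of stages and subgroups are fixed, and outcomes are observed without delay. Second, we treat only the identification theorem. Theorems 2 and 3 of [4] concern the limiting allocation and the limiting distribution of the estimator. They do depend on the allocation rule, and we do not reprove them.

# Technical Appendix

## A Lemma

Let $\bar Y^\circ_{tG}(d)$ denote the cell mean in one resample of the records.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $t$, $d$ and $G$. Suppose that $G$ is a singleton, or that $G$ is always a block of each of $\mathcal P_2,\dots,\mathcal P_t$. If $K=N_{tG}(d)\to\infty$ in probability, then*
$$\bar Y_{tG}(d)-\mu_G(d),\qquad s^2_{tG}(d)-\sigma_G^2(d),\qquad \bar Y^\circ_{tG}(d)-\mu_G(d)$$
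*are all $O_p(K^{-1/2})$.*

## B Proof of Lemma 1

*Proof.* Drop $t,G,d$ from the notation. Let $A_{is}$ indicate membership in the cell, and put
$$\xi_{is}=A_{is}(Y_{is}-\mu),\qquad R=\sum_{s\le t}\sum_i\xi_{is},\qquad Q=\sum_{s\le t}\sum_i\xi_{is}^2.$$

Label each Stage $s$ participant by subgroup, using one common label for all of $\mathcal S_G$. By the hypothesis on $G$, the Stage $s$ assignments depend only on the past, these labels, and independent randomization. Condition on the past, the labels and the assignments. The $k_s=\sum_iA_{is}$ new outcomes in the cell are then independent draws from the law of $Y(d)$ given $X\in\mathcal S_G$. This law has fourth moment at most $C/\eta$.

The Stage $s$ contributions to $R$ and to $Q-\sigma^2K$ therefore have conditional mean zero and conditional variance at most a constant times $k_s$. By Chebyshev's inequality, they are $O_p(\sqrt{k_s})$. Since $k_s\le K$ and there are at most $T$ stages,
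$$R=O_p(\sqrt K),\qquad Q=\sigma^2K+O_p(\sqrt K).$$
The first two claims follow from $\bar Y-\mu=R/K$ and $s^2=Q/K-(R/K)^2$.

A sum of $n$ draws with replacement from numbers $z_1,\dots,z_n$ has mean $\sum z_i$ and variance at most $\sum z_i^2$. Given the data, apply this within each stage to the $A_{is}$ and to the $\xi_{is}$. By Chebyshev's inequality, the resampled versions of $K$ and $R$ satisfy
$$K^\circ=K+O_p(\sqrt K),\qquad R^\circ=R+O_p(\sqrt Q)=O_p(\sqrt K).$$
As $K\to\infty$ in probability, $\bar Y^\circ-\mu=R^\circ/K^\circ=O_p(K^{-1/2})$. $\square$

## C Proof of Theorem 1

*Proof.* Let $\mathcal P^*$ consist of $\mathcal T$ and the remaining singletons. Changing the experiment after its first wrong output does not change the probability that a wrong output occurs. After such an output, let the experiment continue with fair coins and the partition $\mathcal P^*$. A correct output also leads to $\mathcal P^*$. We may thus assume $\mathcal P_t=\mathcal P^*$ for all $t\ge2$, so that every block has the form required in Lemma 1.

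Fix $t$, choose one of the $B$ replicates uniformly at random, and let
$$\epsilon_t=\max_{G\in\mathcal P_t}|\hat\tau^\circ_{tG}-\tau_G|$$
be its error.

**Step 1 (Sizes).** Every cell contains its Stage 1 participants. Their number is binomial with mean at least $\eta n_1/2$, so $1/N_{tG}(d)=O_p(1/n_1)$. Lemma 1 and Eq (1) give $v_{tG}=O_p(1/n_1)$. Since $\sigma_j^2(1)\ge\eta$, they also give $1/v_{1j}=O_p(n_1)$. Hence
$$\epsilon_t=O_p(n_1^{-1/2}),\qquad h_t=O_p(n_1^{-\delta}),\qquad 1/h_1=O_p(n_1^{\delta}).$$
The first bound comes from Lemma 1, together with the fact that the Gaussian perturbation at $t=1$ is $O_p(\sqrt{v_{1j}})$. Now $\delta<1/2$, $\rho=o(n_1^{-\delta})$ and $n_1^\delta\Delta\to\infty$. So, with probability tending to one,
$$\rho+2\epsilon_t+h_t<\Delta,\qquad\text{and, if }t=1,\qquad\rho+2\epsilon_1\le h_1.\tag{3}$$

**Step 2 (One vote).** Suppose that (3) holds. Blocks inside $\mathcal T$ have replicate values in $[\tau_1-\rho-\epsilon_t,\ \tau_1+\epsilon_t]$. All other blocks have values at most $\tau_1-\Delta+\epsilon_t$. By the first inequality in (3), these other blocks fail (2), so the vote is contained in $\mathcal T$.

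If $t\ge2$, the vote is a nonempty union of blocks and $\mathcal T$ is a single block, so the vote equals $\mathcal T$. If $t=1$, every $j\in\mathcal T$ is within $\rho+2\epsilon_1\le h_1$ of the maximum, so again the vote equals $\mathcal T$.

**Step 3 (The most frequent vote).** If $\hat{\mathcal T}_t\ne\mathcal T$, at least half of the votes are wrong. Therefore
$$\mathbb P(\hat{\mathcal T}_t\ne\mathcal T)\le2\,\mathbb P(\text{the randomly chosen vote is wrong})\to0.$$
Summing over $t\le T$ completes the proof. $\square$

**Remark (Other implementations).** The pooled bootstrap of [4, Algorithm 5] obeys the same mean and variance bounds as in Appendix B, so it is also covered. If a merged block is estimated by the weighted averages in [4, Eqs (9)–(10)], apply Lemma 1 to each of its subgroups. The block's error and estimated variance are at most the largest among its subgroups, so Step 1 is unchanged.

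## D Proof of Proposition 1

*Proof.* Let $n_{sG}$ count the Stage $s$ participants in block $G$, and let $e^*_{sG}\in[c_2,1-c_2]$ be its target. For $s\ge2$, these participants are treated independently with probability
$$\tilde e_{sG}=e^*_{sG}+\frac{e^*_{sG}N_{s-1,G}-N_{s-1,G}(1)}{n_{sG}},$$
truncated to $[0,1]$. We find one stage that can play the role of Stage 1.

Put $\lambda=4/(c_2\eta)$ and $N_0=0$, and let $s$ be the last stage with $n_s\ge\lambda N_{s-1}$. Then $N_s\le2n_s$, and each later stage multiplies the sample size by at most $1+\lambda$. Hence $N\le2(1+\lambda)^Tn_s$.

With probability tending to one, every subgroup has at least $\eta n_s/2$ participants in Stage $s$. On this event, if $s\ge2$,
$$|\tilde e_{sG}-e^*_{sG}|\le\frac{2N_{s-1}}{\eta n_s}\le\frac{c_2}2.$$
Both arms thus have probability at least $c_2/2$ in Stage $s$, which is also true if $s=1$. By Chebyshev's inequality, every cell $(j,d)$ gains at least $c_2\eta n_s/8$ participants with probability tending to one. Therefore $1/N_{Tj}(d)=O_p(1/N)$.

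Lemma 1 for singletons and Eq (1) now give
$$\max_j|\hat\tau^\circ_{Tj}-\tau_j|=O_p(N^{-1/2}),\qquad h_T=O_p(N^{-\delta}),\qquad 1/h_T=O_p(N^\delta).$$
Both inequalities in (3) consequently hold at Stage $T$ with probability tending to one. The $t=1$ case of Step 2, followed by Step 3, completes the proof. $\square$
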